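# Global Invertibility Is Free Below Lipschitz Regularity in Noisy Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theories for single-domain data commonly assume that the latent variables can be computed from all observed variables together. We ask what this assumption costs and what it yields. Consider an acyclic causal model with latent confounders and locally Lipschitz mechanisms, in which each observed variable has its own noise, entering injectively and producing a locally Lipschitz conditional density. We prove that an arbitrarily small change of the mechanisms makes every latent variable, noise included, almost surely a measurable function of the observations. The graph, the latent dimensions and distributions, and all observational and interventional distributions are preserved exactly. The change is small on compact sets in every Hölder norm of exponent below one.

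In this Hölder class, every positive continuous density has an almost surely invertible model with one scalar shared variable. If the original conditional densities are positive, no confounder that is statistically dependent on the data is identifiable in this class. The threshold is sharp: after a random smooth perturbation, a smooth positive density almost surely has no locally Lipschitz invertible bipartite model in which two views have private noise.

## 1 Introduction

Disentangled representation learning seeks the hidden causes of observed data. Independence of the causes is not enough to determine them (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). With a single domain, a natural extra ingredient is a graph recording which causes affect which observations.

Many multi-view results assume that each view determines all of its own latent parents (von Kügelgen et al., 2021; Lyu et al., 2022; Yao et al., 2024). More recent work asks only for *global* invertibility, meaning that the views jointly determine the latent variables (Kong et al., 2023). Our starting point is *Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition* (Anonymous), which we call the PBG paper. It reduces causal models to powerset bipartite graphs (PBGs) and proposes three conditions for identification: differentiable global invertibility, independence, and minimality of shared variables.

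Independence comes from that reduction, and minimality is a rule for choosing among models. Whether the conditions are mild thus depends on invertibility. Without latent confounders, the Rosenblatt or Darmois construction provides it (Rosenblatt, 1952; Hyvärinen & Pajunen, 1999). With confounders, it appears to be a strong restriction, since finitely many noisy measurements ordinarily leave a common cause uncertain.

In this paper, we show that the answer changes exactly at Lipschitz regularity. Invertibility here means almost sure recovery by a measurable map. A model is *regular* if its mechanisms and conditional densities are locally Lipschitz and each mechanism is injective in its own noise. Our contributions are:

- **A reduction for every acyclic graph.** Every regular model is a limit of globally invertible models with the same graph, latent variables and interventional distributions. Convergence holds for any modulus of continuity weaker than Lipschitz. Directed paths among observed variables are allowed (Thm. 1).

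- **Consequences for identification.** In the resulting class, one shared dimension suffices for every positive continuous density (Thm. 2). Near a regular model with positive conditional densities, every confounder that depends on the data is unidentifiable (Thm. 3). With one shared variable and measurable mechanisms, minimality does not restore uniqueness (Prop. 5.1).

- **Sharpness.** For almost every smooth density, in a sense made precise below, a locally Lipschitz invertible bipartite model must have a view that receives every latent variable (Thm. 4). Without private noise, even a nonsingular Gaussian model may have no invertible counterpart on its graph (Prop. 6.1).

## 2 Related Works

**Latent variable identifiability.** Positive results use invertibility of individual views, as above, or conditions on the Jacobian of the generator (Kong et al., 2023; Zheng et al., 2026). Our models need not satisfy either hypothesis. The classical negative results do not preserve a prescribed graph of confounders. Gunsilius (2018) shows that invertibility of the first stage does not by itself make an instrumental variable model testable. To our knowledge, a reduction that recovers all latent variables while preserving an arbitrary graph is new, even for measurable mechanisms.

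**Latent variables as functions of the data.** The impossibility of computing linear factors from noisy measurements is known as factor indeterminacy (Guttman, 1955). Wang & Blei (2019) assume that a confounder is a function of conditionally independent treatments. Grimmer et al. (2020) argue that this requires infinitely many treatments in the factor models they study. Our construction needs only two, because it allows singular conditional laws. Minimal σ-fields giving conditional independence are studied by van Putten & van Schuppen (1985).

**Deterministic couplings.** A joint law with nonatomic marginals can be approximated by one in which each variable determines the other; see Lacker (2018). This is the closest general result. Applied to latent and observed variables, it need not preserve the conditional independences imposed by the graph. Keeping them exactly is our main difficulty.

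**Origins of the techniques.** Lemma A.1 is a variant of the randomization of group products in secure computation (Kilian, 1988; Feige et al., 1994). Adding ever finer oscillations follows Nash (1954), and obtaining an isomorphism by Baire category follows Burton & Rothstein (1977). Thm. 4 uses the parameter counting familiar from Hilbert's thirteenth problem. Prop. 6.1 uses the covariance decomposition of Kela et al. (2020) and is a Gaussian analogue of the token-counting rigidity of Renou & Beigi (2022).

## 3 Preliminary

A *model* has observed variables, or views, $v_j\in\mathbb R^{d_j}$ for $j=1,\dots,n$, with $d_j\ge1$. Its latent variables are finitely many causes $s_e$, $e\in\mathcal E$, and private noises $u_j$. They are mutually independent, and each is uniform on an open unit cube. A noise may have dimension zero. Standard Gaussian latent variables are covered by a smooth change of coordinates.

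The graph specifies observed parents $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$ and latent parents $\mathcal E_j\subseteq\mathcal E$, with $\bigcup_j\mathcal E_j=\mathcal E$. The structural equations are

$$v_j=g_j(x_j,u_j),\qquad x_j=(v_{\mathrm{pa}(j)},s_{\mathcal E_j}),\tag{1}$$

with Borel mechanisms $g_j$. Solving them gives $v=g(w)$, where $w=(s,u)$.

A model is *bipartite* if every $\mathrm{pa}(j)$ is empty, as in a PBG. A *one-factor model* is a bipartite model with a single cause shared by all $n\ge2$ views. The case $n=2$ is the basis model of the PBG paper.

**Definition 3.1** (*Global invertibility*). *A model is globally invertible if $w=\varphi(v)$ almost surely for some Borel map $\varphi$.*

**Definition 3.2** (*Equivalent models*). *Two models are equivalent if they give the same law of $v$ under $\mathrm{do}(v_J=a)$ for every $J\subseteq\{1,\dots,n\}$ and every value $a$. The case $J=\emptyset$ is the observational law.*

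**Definition 3.3** (*The class $C^\omega$*). *Fix a continuous increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $t/\omega(t)\to0$ as $t\downarrow0$. A model is $C^\omega$ if*

$$\|g_j\|_K=\sup_K|g_j|+\sup_{x\ne x'\in K}\frac{|g_j(x)-g_j(x')|}{\omega(|x-x'|)}$$

*is finite for every $j$ and every compact subset $K$ of the domain of $g_j$.*

For a fixed graph and fixed dimensions, these seminorms define a completely metrizable topology. With $\omega(t)=t\log(e+1/t)$, convergence implies local convergence in every Hölder norm of exponent below one. All results hold for every admissible $\omega$.

**Notations.** We put $D=\sum_jd_j$ and $[q]=\{1,\dots,q\}$. Vector norms are maximum norms. Statements that one random variable is a function of another hold almost surely. The latent variables of two invertible models of the same law are compared as functions of $v$.

## 4 Reduction to Globally Invertible Models

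**Assumption 1** (*Regular model*). *For every $j$:*

*i. [Mechanism] The map $g_j$ is locally Lipschitz, and $g_j(x,\cdot)$ is injective for every $x$.*

*ii. [Private noise] The variable $g_j(x,u_j)$ has a Lebesgue density $p_j(\cdot\mid x)$, which is locally Lipschitz jointly in $(x,v_j)$.*

Examples include all Gaussian location-scale models with locally Lipschitz means and positive locally Lipschitz scales. The noise may be arbitrarily large.

**Theorem 1** (*Invertible reduction*). *Let $M$ be a regular model. Let $\mathcal X$ be the $C^\omega$ closure of the set of regular models that are equivalent to $M$ and have its graph and latent dimensions. Then every model in $\mathcal X$ is equivalent to $M$, and the globally invertible models form a dense $G_\delta$ subset of $\mathcal X$.*

*In particular, every $C^\omega$ neighbourhood of $M$ contains an equivalent, globally invertible model with the same graph and latent variables.*

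**Sketch of proof.** Discretize the causes and encode their cell by a randomized rank in its posterior distribution. The rank is uniform given the coarse observations, and together with them it nearly always determines the cell. Writing it into fine digits of the observations can therefore reveal the causes without changing the observed law.

No mechanism sees enough variables to compute this rank. Instead, mechanisms that share a cause extract common random masks from its fine digits, and each writes a masked message. All messages together reveal the rank and nothing else, while any proper subset is uniform noise. The latter property also preserves interventions.

This can be done at scale $1/m$ with Lipschitz bounds independent of $m$, so its $C^\omega$ cost tends to zero. Baire's theorem turns approximate recovery into exact recovery. The proof is in Appendices A.1–A.3.

**Remark.** When $\mathcal E\neq\emptyset$, the total latent dimension exceeds $D$. The new generator is continuous and injective on a set of full measure, but it is not a homeomorphism. The conditional law of $v$ given $s$ becomes singular, although the observational law is unchanged.

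## 5 Identifiability of Latent Variables

### 5.1 Results for one shared variable

The PBG paper offers two forms of minimality. The one used in its experiments restricts the dimension of the shared variable. Below Lipschitz regularity, the least possible dimension only detects whether views with a positive continuous joint density are independent.

**Theorem 2** (*One shared dimension suffices*). *Every positive continuous probability density on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$ is the observational density of a globally invertible $C^\omega$ one-factor model with a scalar shared variable.*

The other form requires that no information can be removed from the shared variable. Call $z$ *minimal* if the views are independent given $z$, and every function of $z$ with this property determines $z$. Call a one-factor model *irreducible* if $\int\mathrm{Law}(v\mid s)\,\nu(ds)$ is a product over the views only when the probability measure $\nu$ is a point mass.

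**Proposition 5.1** (*Minimal models*). *Let $M$ be a regular irreducible one-factor model, and let $v$ have its observational law. There are Borel functions $z_m$ of $v$, $m\ge1$, with the following properties.*

*(a) Each $z_m$ is minimal.*

*(b) For each $m$ there are uniform variables $u'_1,\dots,u'_n$, all functions of $v$, such that $z_m,u'_1,\dots,u'_n$ are independent and $v_j$ is a Borel function of $(z_m,u'_j)$.*

*(c) The random measure $\mathrm{Law}(v\mid z_m)$ converges in distribution, for the weak topology, to $\mathrm{Law}_M(v\mid s)$.*

Parts (a) and (b) give invertibility, independence and minimality together, with Borel mechanisms.

**Example.** Let $v_1,v_2$ be standard Gaussians with correlation $\rho\in(0,1)$. For each $a\in(\rho,1)$, this law is generated by

$$v_1=as+\sqrt{1-a^2}\,u_1,\qquad v_2=(\rho/a)s+\sqrt{1-\rho^2/a^2}\,u_2,$$

with standard Gaussian latent variables. This model is regular. It is irreducible because both functions $\Pr(v_j>0\mid s)$ are strictly increasing, and so have positive covariance under any nondegenerate $\nu$.

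Every member of this family is therefore a limit of minimal invertible models. The distribution of $\mathrm{Law}(v\mid z)$ is unchanged by invertible transformations of $z$, and its limit differs for different $a$. Hence the approximating shared variables are eventually inequivalent.

**Remark.** The endpoints $z=v_1$ and $z=v_2$ give linear invertible models. Both are minimal: if $z'$ is a function of $v_1$, then $\mathrm{Cov}(v_1,v_2\mid z')=\rho\,\mathrm{Var}(v_1\mid z')$. So Theorem 1 of the PBG paper needs further hypotheses even for smooth maps. Prop. 5.1 shows that, for Borel maps, the ambiguity reaches every regular irreducible explanation of the data.

### 5.2 Results for general graphs

**Theorem 3** (*Non-identifiability of every relevant cause*). *Let $M$ be a regular model with all $p_j>0$. Every $C^\omega$ neighbourhood of $M$ contains globally invertible models $M'$ and $M''$, both equivalent to $M$, with the following property. Whenever $s_e$ is not independent of $v$ in $M$, the variable $s''_e$ is not a function of $(s'_f)_{f\in\mathcal E}$.*

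The two models share their graph, their dimensions and the outcome distributions of all interventions. Their causes do not agree even up to a transformation that mixes all the causes.

**Corollary 5.1** (*Causal queries*). *Fix a graph, latent dimensions and an observational law. Suppose that an interventional distribution, or a $C^\omega$-continuous real functional, is the same in all globally invertible $C^\omega$ models of this law. Then it is the same in all regular models of this law.*

This follows directly from Thm. 1. Continuous functionals include expectations of bounded continuous functions of finitely many counterfactual outcomes.

## 6 Sharpness

### 6.1 Lipschitz mechanisms

A locally Lipschitz invertible model with an observational density has total latent dimension exactly $D$ (Lemma A.3). Thus Thm. 1 fails for $\omega(t)=t$ whenever $\mathcal E\neq\emptyset$. For bipartite models there is also an obstruction that survives every change of dimensions.

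Fix a smooth positive density $p_0$ on $\mathbb R^D$ and $\varepsilon>0$. Enumerate the open balls with rational centres and radii. Let $\phi_i$ be smooth, positive on the $i$-th ball and zero elsewhere, with $\|\phi_i\|_{C^i}\le2^{-i}$. For independent $\gamma_i$ uniform on $[-\varepsilon,\varepsilon]$, define

$$p_\gamma\propto p_0\exp\Big(\sum_i\gamma_i\phi_i\Big).$$

**Theorem 4** (*Lipschitz rigidity*). *For almost every $\gamma$, every globally invertible bipartite model of $p_\gamma$ with locally Lipschitz mechanisms has a view that is a child of all its nonconstant latent variables, noises included. This holds for all graphs and latent dimensions simultaneously.*

In particular, at most one view has private noise. In a one-factor model, the other views form a locally Lipschitz image of $s$ with a density. The shared dimension is then at least $D-\max_jd_j$. For the same density, Thm. 2 gives shared dimension one.

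### 6.2 Private noise

**Proposition 6.1** (*An observational density is not enough*). *Take four scalar views and one cause for each pair of views. The nonsingular law $\mathcal N(0,2I+\mathbf 1\mathbf 1^\top)$ is generated on this graph by $v_j=\sum_{i\ne j}s_{\{i,j\}}$ with standard Gaussian causes. It has no globally invertible model on this graph, even with Borel mechanisms, private noises and arbitrary latent dimensions.*

Adding independent Gaussian noise of any positive variance to each view makes Thm. 1 applicable.

## 7 Conclusion

For regular models, almost sure global invertibility can be obtained without changing the graph or any interventional distribution, at any regularity below Lipschitz. For Lipschitz bipartite models with private noise in two views, it fails for almost every smooth density. An identification argument covering regular models must therefore draw on more than recoverability and Hölder continuity.

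**Limitations.** 1. Our inverses are only measurable, and we do not settle the case of homeomorphic generators. 2. Prop. 5.1 concerns one shared variable and gives Borel mechanisms; it does not address hierarchical minimality. 3. Assumption 1 excludes discrete observations and observations on lower-dimensional manifolds.

# A Appendix

### A.1 Masked messages

Join view $j$ to cause $e$ when $e\in\mathcal E_j$. Fix a connected component of this bipartite graph that contains a cause. Let $H$ be its views and $\mathcal E_H$ its causes.

**Lemma A.1** *Let $A_j$, $j\in H$, be nonempty finite sets, and let $\kappa(\cdot\mid a)$ be a probability distribution on $[q]$ for each $a\in\prod_jA_j$. There exist finite sets $Y_j$ and $R_e$, a map $\mathrm{dec}:\prod_jY_j\to[q]$ with fibres of equal size, and functions $k_j(y_j\mid a_j,r_{\mathcal E_j})\ge-1$ with $\sum_{y_j}k_j=0$, with the following property. For independent uniform $r_e\in R_e$ and all $a,y$,*

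$$\mathbb E_r\prod_{j\in I}k_j=\begin{cases}0,&\emptyset\ne I\subsetneq H,\\ q\,\kappa(\mathrm{dec}(y)\mid a)-1,&I=H.\end{cases}\tag{2}$$

**Proof.** Choose a walk $j_0,e_1,j_1,\dots,e_L,j_L$ visiting every view in $H$. Let $\xi$ be a random table containing one draw from $\kappa(\cdot\mid a)$ for each $a$. Write $\tau(a,\xi)$ for its entry at $a$.

Let $\Omega_0$ be the finite set of all pairs $(a,\xi)$. Identify each $A_j$ and the set of tables with cyclic groups, and let $o$ be the zero of $\Omega_0$. Enlarge $\Omega_0$ to a finite set $\Omega$, extending $\tau$ so that its $q$ level sets have equal size. Put $G=\mathrm{Sym}(\Omega)$.

If step $l$ is the first visit to $j$, let $\gamma_l\in G$ translate the $j$-th coordinate of $\Omega_0$ by $a_j$ and fix $\Omega\setminus\Omega_0$. Let $\gamma_0$ also translate the table coordinate by $\xi$. At repeated visits let $\gamma_l$ be the identity. Then $\gamma=\gamma_0\cdots\gamma_L$ sends $o$ to $(a,\xi)$.

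Draw the following independently of each other and of $\xi$:

- $\rho_0$, uniform on the subgroup preserving $\tau$;
- $\rho_1,\dots,\rho_L$, uniform on $G$;
- $\rho_{L+1}$, uniform on the stabilizer of $o$.

Let $r_e$ be the possibly empty tuple of $\rho_l$ with $1\le l\le L$ and $e_l=e$. View $j_0$ draws $\xi,\rho_0$ privately, and view $j_L$ draws $\rho_{L+1}$ privately. At step $l$, view $j_l$ outputs $\rho_l^{-1}\gamma_l\rho_{l+1}$. Let $y_j$ collect the outputs of view $j$, so that $\prod_jY_j=G^{L+1}$.

The ordered product of the outputs is $\Pi=\rho_0^{-1}\gamma\rho_{L+1}$. Given $\xi$, it is uniform on the double coset

$$\{\pi\in G:\tau(\pi o)=\tau(a,\xi)\},$$

which has size $|G|/q$. Given $\xi,\rho_0,\rho_{L+1}$, the outputs are uniform among all tuples with product $\Pi$.

Set $\mathrm{dec}(y)=\tau(\Pi o)$. Its fibres have equal size, and $y$ has density $q\kappa(\mathrm{dec}(y)\mid a)$ with respect to the uniform law. Any $L$ of the $L+1$ outputs are jointly uniform.

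Let $1+k_j$ be the density of $y_j$ given $a_j$ and $r_{\mathcal E_j}$, again with respect to the uniform law. The $y_j$ are independent given $r$. Hence $\mathbb E_r\prod_{j\in I}(1+k_j)$ equals $1$ for $I\subsetneq H$ and $q\kappa(\mathrm{dec}(y)\mid a)$ for $I=H$. Inclusion–exclusion gives (2). $\square$

### A.2 One perturbation

Define the recovery error $\Delta_e(M)=\inf_\varphi\mathbb E|\varphi(v)-s_e|$, over bounded continuous $\varphi$. By density in $L^1$, allowing bounded Borel maps gives the same infimum.

**Lemma A.2** *Let $M$ be regular, $e_0\in\mathcal E$ and $0<\varepsilon<1$. There are regular models $M_m\to M$ in $C^\omega$, with the same graph and dimensions, such that each $M_m$ is equivalent to $M$ and $\Delta_{e_0}(M_m)\le4\varepsilon$.*

**Proof.** Let $H$ be the set of views in the component of $e_0$. Only the mechanisms in $H$ will change.

**Step 1. Discretize the posterior.**

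A *cell* is a half-open cube of the grid of mesh $1/\ell$. Let $0<\eta<1$. Define $c_j(x_j,v_j)$ to be $(1-\eta)\inf p_j$ on each cell whose closure lies in the domain of $p_j$ and has all coordinates in $[-\ell,\ell]$. The infimum is over that cell. Put $c_j=0$ on all other cells.

As $\ell\to\infty$ and $\eta\to0$, we have $c_j\to p_j$ pointwise, with $c_j\le p_j$. By dominated convergence, we can fix $\ell\ge1/\varepsilon$ and $\eta$ so that

$$\int\prod_{j=1}^nc_j\,ds\,dv\ge1-\varepsilon.\tag{3}$$

Let $B$ denote the cell of $s_{\mathcal E_H}$; it has finitely many values, say $N_0$. Let $C$ denote the cell of the views in $H$ and their observed parents. Then $\prod_{j\in H}c_j$ is a function $W(B,C)$.

Fix $q\ge N_0/\varepsilon$. For each $C$ with $\sum_BW(B,C)>0$, partition $[0,1]$ into intervals $I_{B,C}$ with lengths proportional to $W(B,C)$. When $W(B,C)>0$, let $\kappa(i\mid B,C)$ be the fraction of $I_{B,C}$ lying in the slot $((i-1)/q,i/q)$. Every slot has length $1/q$, so

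$$\sum_BW(B,C)\big(q\kappa(i\mid B,C)-1\big)=0\qquad\text{for all }C,i.\tag{4}$$

Let $\hat B(C,i)$ be the cell whose interval contains slot $i$, choosing arbitrarily if there is none. At most $N_0$ slots lie in no single interval. Therefore

$$\sum_{B,i}W(B,C)\,\kappa(i\mid B,C)\,\mathbf 1\{\hat B(C,i)=B\}\ge(1-\varepsilon)\sum_BW(B,C).\tag{5}$$

Let $A_j$ be the finite set of cells of $(x_j,v_j)$ on which $c_j>0$. A pair $(B,C)$ with $W>0$ determines a tuple $a\in\prod_{j\in H}A_j$ and is determined by it. Extend $\kappa$ arbitrarily to the other tuples and apply Lemma A.1.

All these objects are now fixed. Let $m$ run through the multiples of $\ell$. Constants below do not depend on $m$.

**Step 2. Extract masks from the causes.**

For $e\in\mathcal E_H$, define a continuous piecewise linear map $\pi_e:(0,1)\to(0,1)$. It is the identity on the first and last intervals of the $1/m$ grid. On every other interval it fixes the endpoints and has an odd number of linear branches, each mapping onto that interval.

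Label the branches by $R_e$ so that each label occupies a fraction $1/|R_e|$ of the interval. Each label gets one branch, except that one label gets two equal branches if $|R_e|$ is even. The Lipschitz constant of $\pi_e$ is at most $2|R_e|$.

Obtain $\sigma$ from $s$ by applying $\pi_e$ to the first coordinate of each $s_e$, $e\in\mathcal E_H$. Let $r_e$ be the branch label. On the two end intervals, let $r_e$ be an auxiliary independent uniform label. It will never be used there, since $c_j=0$ for all children $j$ of $e$.

Then $\sigma$ and $r$ are independent and uniform. Moreover, $|\sigma-s|\le1/m$, and $s$ and $\sigma$ almost surely lie in the same cell.

**Step 3. Write messages into the conditional densities.**

Identify $Y_j$ with the integers modulo $|Y_j|$. Set $y_j(v)=\lfloor m|Y_j|v_j^1\rfloor \bmod |Y_j|$, where $v_j^1$ is the first coordinate of $v_j$. Put $Y=\prod_{j\in H}|Y_j|$.

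Choose a $1$-periodic Lipschitz function $\chi:\mathbb R\to[0,1]$ vanishing on $\mathbb Z$. Let $X_j$ be the product of $\chi(mYt)$ over all scalar coordinates $t$ of $(x_j,v_j)$, and let $X=\prod_{j\in H}X_j$. This function has period $1/(mY)$ in every coordinate. Its mean $\bar X$ does not depend on $m$, and we choose $\chi$ so that $\bar X\ge1-\varepsilon$.

For $j\in H$ define

$$\tilde p_j=p_j+h_j,\qquad h_j=c_jX_j\,k_j\big(y_j(v)\mid a_j,r_{\mathcal E_j}\big).$$

Here $p_j,c_j,X_j$ and the cell $a_j$ are evaluated at $(v_{\mathrm{pa}(j)},\sigma_{\mathcal E_j},v_j)$, and $h_j=0$ where $c_j=0$. Thus $\tilde p_j$ is a function of $(v_{\mathrm{pa}(j)},s_{\mathcal E_j},v_j)$, as the graph requires. For $j\notin H$ put $\tilde p_j=p_j$.

Since $k_j\ge-1$, we have $\tilde p_j\ge\eta p_j$. Since $\sum_{y_j}k_j=0$, the integral of $h_j$ in $v_j^1$ over any interval of the $1/m$ grid is zero. So $\tilde p_j$ is a conditional density.

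The factor $c_jk_j$ is bounded. It is locally constant wherever $X_j\ne0$, because $X_j$ vanishes at cell boundaries, at changes of $y_j$ and at changes of branch. Also, $X_j$ is $O(m)$-Lipschitz in $(v_{\mathrm{pa}(j)},s_{\mathcal E_j},v_j)$. Along any segment, either $c_jk_j$ is constant or $X_j$ has a zero. It follows that $h_j$ is $O(1)$ and $O(m)$-Lipschitz.

**Step 4. Verify equivalence.**

Under $\mathrm{do}(v_J=a)$, the remaining views have density $\int\mathbb E_r\prod_{j\notin J}\tilde p_j\,d\sigma$. If $J$ meets $H$, expanding the product and using (2) gives $\mathbb E_r\prod_{j\notin J}\tilde p_j=\prod_{j\notin J}p_j$. Otherwise, (2) gives

$$\mathbb E_r\prod_{j\in H}\tilde p_j=\prod_{j\in H}p_j+W(B,C)\,X\,\big(q\kappa(\mathrm{dec}(y(v))\mid B,C)-1\big).\tag{6}$$

For fixed $v$, periodicity shows that $X$ has the same integral over every cell $B$. By (4), the last term of (6) integrates to zero in $\sigma_{\mathcal E_H}$. The factors with $j\notin H$ do not involve these variables. Every interventional distribution is therefore unchanged.

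**Step 5. Recover the cell of the causes.**

Since $\prod_{j\in H}p_j\ge WX$, equation (6) shows that the new joint density of $(\sigma,v)$ is at least

$$\Big(\prod_{j=1}^nc_j\Big)\,X\,q\,\kappa(\mathrm{dec}(y(v))\mid B,C).$$

On a cell of $(\sigma,v)$, the quantities $\prod_jc_j$, $B$ and $C$ are constant. The measure $X\,d\sigma\,dv$ gives the cell $\bar X$ times its volume. Under this measure $y(v)$ is uniform, and hence so is $\mathrm{dec}(y(v))$. Summing over cells and using (5) and (3),

$$\Pr\big(\hat B(C,\mathrm{dec}(y(v)))=B\big)\ge\bar X(1-\varepsilon)^2\ge1-3\varepsilon.$$

The cell $\hat B$ is a function of $v$. The corresponding coordinates of its centre estimate $s_{e_0}$ with mean error at most $1/\ell+3\varepsilon\le4\varepsilon$.

**Step 6. Realize the densities by nearby mechanisms.**

Fix $j\in H$ and write $t=v_j^1$. Let $\theta$ collect $v_{\mathrm{pa}(j)}$, $s_{\mathcal E_j}$ and the other coordinates of $v_j$. Write $p(\theta,t)$ for $p_j$ evaluated with $\sigma$ in place of $s$.

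Let $Q$ be a closed cube of the $1/m$ grid in $(\theta,t)$, with $t$-range $[\alpha,\alpha+1/m]$. If $Q$ belongs to a cell with $c_j=0$, set $\Phi(\theta,t)=t$ on $Q$. Otherwise define $\Phi$ by

$$\int_\alpha^{\Phi(\theta,t)}(p+h_j)(\theta,t')\,dt'=\int_\alpha^tp(\theta,t')\,dt'.\tag{7}$$

On cubes of the second kind, $p+h_j\ge b>0$, where $b$ is $\eta$ times the least positive value of $c_j$. The two integrands have the same integral over the whole interval. Thus $\Phi(\theta,\cdot)$ is an increasing homeomorphism of the interval, carrying $p$ to $p+h_j$.

The function $h_j$ vanishes when a coordinate of $\theta$ lies on the grid. Hence $\Phi=t$ on the boundary of every $Q$. The definitions agree across cubes, and $|\Phi-t|\le1/m$.

Cubes of the second kind lie in a fixed compact set. On them, both integrands in (7) are $O(1)$ and $O(m)$-Lipschitz, and are integrated over length at most $1/m$. Both integrals are therefore $O(1)$-Lipschitz in $\theta$ and their upper limit. Subtracting (7) at two points of $Q$ gives

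$$b\,|\Phi(\theta,t)-\Phi(\theta',t')|\le O(1)\,\big(|\theta-\theta'|+|t-t'|\big).$$

Since its domain is convex, $\Phi$ is globally $O(1)$-Lipschitz.

Define $g_j^m$ by computing $g_j(v_{\mathrm{pa}(j)},\sigma_{\mathcal E_j},u_j)$ and replacing its first coordinate $t$ by $\Phi(\theta,t)$. This map is locally Lipschitz, is injective in $u_j$, and has conditional density $\tilde p_j$. So $M_m$ is regular.

Each $\pi_e$ sends $[\delta,1-\delta]$ into $[\delta/2,1-\delta/2]$. Consequently, on any compact set $K$, the difference $g_j^m-g_j$ has supremum $\delta_m\to0$ and Lipschitz constant at most some $L_K$. Finally,

$$\|g_j^m-g_j\|_K\le\delta_m+\sup_{0<t\le\mathrm{diam}K}\frac{\min(L_Kt,2\delta_m)}{\omega(t)}\longrightarrow0,$$

because $t/\omega(t)\to0$. $\square$

### A.3 Proof of Thm. 1

**Proof.** Locally uniform convergence of continuous mechanisms implies pointwise convergence of the solutions of (1), under every intervention. This follows by induction on $j$. Hence all models in $\mathcal X$ are equivalent to $M$.

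Define $\Delta_u=\inf_\varphi\mathbb E|\varphi(v,s)-u|$, over bounded continuous $\varphi$. The functions $\Delta_u$ and $\Delta_e$ are infima of continuous functions on $\mathcal X$. Thus the sets $\{\Delta_u<1/k\}$ and $\{\Delta_e<1/k\}$ are open.

In a regular model, $(x_j,u_j)\mapsto(x_j,v_j)$ is a continuous injection of a σ-compact set, so its inverse is Borel. Therefore $\Delta_u=0$ on a dense subset of $\mathcal X$. Lemma A.2 shows that each $\{\Delta_e<1/k\}$ is dense as well.

By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. It consists exactly of the models in which $s$ is a function of $v$ and $u$ is a function of $(v,s)$. These are the globally invertible models. $\square$

### A.4 Proof of Thm. 2

**Proof.** By Thm. 1, it suffices to construct a regular one-factor model of the given density $p$ with scalar $s$. For $a\in\mathbb R^D$ and $b>0$, consider the density

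$$K_{a,b}(v)=\prod_{i=1}^Db^{-1}\big(1-|v^i-a^i|/b\big)_+.$$

Let $\rho$ be positive, continuous and integrable, and put

$$F=\tfrac34\sum_{a\in b\mathbb Z^D\cap[-R,R]^D}b^D\rho(a)K_{a,b}.$$

The functions $b^DK_{a,b}$, $a\in b\mathbb Z^D$, sum to one. Taking $R$ large and then $b$ small therefore gives $F<\rho$ everywhere and $\int F\ge\frac12\int\rho$.

Build a path in the parameter space that rests at each of these finitely many points $(a,b)$ for time $\frac34b^D\rho(a)$. Join successive points by line segments, starting from any prescribed point. Along these segments, the densities $K$ are uniformly bounded and supported in one compact set. If the segments are traversed fast enough, their contribution to $\int K_{a(s),b(s)}\,ds$ is everywhere less than $\rho-F$.

Subtracting the contribution of the whole path from $\rho$ leaves a positive continuous remainder with at most half the mass. Start with $\rho=p$ and repeat, continuing each path from the previous endpoint. The elapsed time equals the mass removed. We obtain a locally Lipschitz path on $[0,1)$ with

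$$\int_0^1K_{a(s),b(s)}\,ds=p\quad\text{almost everywhere}.$$

Let $T$ be the quantile function of the triangular density on $[-1,1]$. It is injective and locally Lipschitz on $(0,1)$. The equations $v^i=a^i(s)+b(s)T(u^i)$ define the required regular model. $\square$

### A.5 Proof of Proposition 5.1

**Proof.** Take equivalent globally invertible models $M_m\to M$ from Thm. 1, and first fix $m$.

(a) Let $\mathfrak S$ be the family of sub-σ-fields of $\sigma(s)$, modulo null sets, given which the views of $M_m$ are independent. For a dense sequence $(\xi_i)$ in the unit ball of $L^2(\sigma(s))$, put

$$N(\mathcal G)=\sum_i2^{-i}\|\mathbb E[\xi_i\mid\mathcal G]\|_2^2.$$

This is strictly increasing in $\mathcal G$. Starting with $\mathcal G^1=\sigma(s)$, choose $\mathcal G^{i+1}\subseteq\mathcal G^i$ in $\mathfrak S$ whose value of $N$ is within $1/i$ of the infimum over such fields.

The intersection $\mathcal G$ belongs to $\mathfrak S$ by reverse martingale convergence. If $\mathcal G'\subseteq\mathcal G$ also belongs to $\mathfrak S$, then $N(\mathcal G)\le N(\mathcal G')+1/i$ for all $i$, so $\mathcal G'=\mathcal G$. Let $z_m$ be a real random variable generating $\mathcal G$. It is minimal, and it is a function of $s$ and hence of $v$.

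(b) Given $(s,v_j)$, the noise $u_j$ is independent of the other views. It is also a function of $v$, so it is a function of $(s,v_j)$. Regularity of $M$ forces $u_j$ to have positive dimension. Thus $v_j$ has a nonatomic law given $s$, and therefore given $z_m$.

Choose a Borel isomorphism $\iota:\mathbb R^{d_j}\to\mathbb R$. Let $u'_j$ be the conditional distribution function of $\iota(v_j)$ given $z_m$, evaluated at $\iota(v_j)$. Given $z_m$, these variables are independent and uniform. Conditional quantiles recover $v_j$ from $(z_m,u'_j)$.

(c) Write $P_m(s)$ and $P(s)$ for the conditional laws of $v$ in $M_m$ and $M$. For every $s$, we have $P_m(s)\to P(s)$ in the bounded Lipschitz metric $d$.

Let $\nu_m=\mathrm{Law}(s\mid z_m)$. These random measures all have the uniform law as their mean, so their distributions are tight. The map $\Gamma(\nu)=\int P(s)\,\nu(ds)$ is weakly continuous, and

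$$\mathbb E\,d\big(\mathrm{Law}(v\mid z_m),\Gamma(\nu_m)\big)\le\int d\big(P_m(s),P(s)\big)\,ds\longrightarrow0.$$

Product measures form a closed set. Hence, for any subsequential limit $\nu$ in distribution, $\Gamma(\nu)$ is almost surely a product. Irreducibility makes $\nu$ a point mass. Its mean is uniform, so it is distributed as $\delta_s$ with $s$ uniform. This proves (c). $\square$

### A.6 Proof of Thm. 3

**Proof.** All models in $\mathcal X$ have the same observational law $P$. For every bounded Borel $F$, the map from a model to $F(g(w))\in L^2(dw)$ is continuous on $\mathcal X$. Indeed, this holds for bounded continuous $F$, and approximation in $L^2(P)$ is uniform over $\mathcal X$.

For each $e$ such that $s_e$ depends on $v$, choose a bounded Borel $\psi_e$ for which $\gamma_e(v)=\mathbb E_M[\psi_e(s_e)\mid v]$ is nonconstant. In $M$, the pair $(s,v)$ has a positive density, so $\gamma_e(v)$ is not a function of $s$. Thus $\mathbb E_M\mathrm{Var}(\gamma_e(v)\mid s)>0$.

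By continuity and Thm. 1, these finitely many inequalities also hold in some invertible $M'\in\mathcal X$ in the given neighbourhood. In $M'$, the residual

$$\xi_e=\gamma_e(v)-\mathbb E_{M'}[\gamma_e(v)\mid s']$$

is a bounded Borel function of $v$. It is orthogonal in $L^2(P)$ to every square-integrable function of $s'$. Moreover,

$$\mathbb E_M[\xi_e(v)\psi_e(s_e)]=\int\xi_e\gamma_e\,dP=\int\xi_e^2\,dP>0.$$

Apply continuity and Thm. 1 again, with the $\xi_e$ fixed. We obtain an invertible $M''$ in the neighbourhood with $\mathbb E[\xi_e(v)\psi_e(s''_e)]>0$ for each of these $e$. So $s''_e$ is not a function of $s'$. $\square$

### A.7 Proof of Thm. 4

We use the area and coarea formulas for Lipschitz maps (Evans & Gariepy, 1992) and two further classical facts.

- If $B$ is a compact convex subset of $\mathbb R^r$ and $\Psi:[a,b]\times B\to B$ is continuous, then $\{(t,x):\Psi(t,x)=x\}$ contains a continuum meeting both $t=a$ and $t=b$ (Browder, 1960).
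- Any two distinct points of a continuum of finite $\mathcal H^1$ measure are joined within it by a rectifiable arc (Falconer, 1985, Chapter 3).

**Lemma A.3** *Let $g:(0,1)^N\to\mathbb R^D$ be locally Lipschitz and injective on a Borel set $A$ of full measure. Suppose that it carries Lebesgue measure to a density $p$. Then $N=D$, and $p(g)\,|\det\nabla g|=1$ almost everywhere.*

**Proof.** We have $N\ge D$, since otherwise the image is null. Let $r$ be the essential maximum of the rank of $\nabla g$. Then $1\le r\le D$. Shrink $A$ so that $g$ is differentiable with rank at most $r$ on $A$.

Suppose that $r<N$. Choose $r$ components $F$ of $g$ and $r$ coordinates whose minor is nonzero on a set of positive measure. Add one more coordinate. By Fubini's theorem, some slice in these $r+1$ coordinates meets $A$ in full measure and contains a point $w_0\in A$ where the minor is nonzero. Restrict all maps to this slice.

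Let $A'$ be the part of $A$ where $\nabla F$ has rank $r$. There, $\ker\nabla F=\ker\nabla g$. By the coarea formula, for almost every $y$ the set $F^{-1}(y)$ has locally finite length, and $\mathcal H^1(F^{-1}(y)\setminus A')=0$.

Choose affine coordinates $(t,x)\in\mathbb R\times\mathbb R^r$ centred at $w_0$ in which $F=F(w_0)+x+o(|t|+|x|)$. Take $\delta$ small and $|y-F(w_0)|\le\delta/2$. For every $|t|\le\delta$, the map $x\mapsto x-F(t,x)+y$ sends $\{|x|\le\delta\}$ into itself. Browder's theorem gives a nondegenerate continuum in $F^{-1}(y)$.

For almost every such $y$, this continuum contains a rectifiable arc with almost every point in $A'$. Its tangent lies in $\ker\nabla F=\ker\nabla g$ almost everywhere. So $g$ is constant on the arc, contradicting injectivity on $A$. Hence $r=N=D$.

For Borel $S\subseteq A$, injectivity and the area formula now give

$$|S|=\int_{g(S)}p=\int_Sp(g)\,|\det\nabla g|.\qquad\square$$

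**Proof of Thm. 4.** Suppose that $p_\gamma$ has such a model with $L$ nonconstant latent variables, and that each view $j$ omits one of them, with index $i(j)$. By Lemma A.3, their dimensions sum to $D$.

Put $m=D(D+1)+2$. Draw $m$ independent copies of each latent variable and form all $m^L$ combinations $w^\alpha$, $\alpha\in[m]^L$. Each combination is uniform. Almost surely they are distinct points of $A$ at which $g$ is differentiable and the identity of Lemma A.3 holds. Fix such a grid.

The points $v^\alpha=g(w^\alpha)$ are distinct. With $J^\alpha=\nabla g(w^\alpha)$, and $\lambda$ the logarithm of the normalizing constant,

$$\sum_i\gamma_i\phi_i(v^\alpha)=\lambda-\log p_0(v^\alpha)-\log|\det J^\alpha|\qquad\text{for all }\alpha.\tag{8}$$

The entries of $v^\alpha$ and the rows of $J^\alpha$ belonging to view $j$ do not depend on $\alpha_{i(j)}$. All these entries, together with $\lambda$, are therefore listed by a vector $\theta$ of dimension

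$$D(D+1)m^{L-1}+1<m^L.$$

Since the $v^\alpha$ are distinct, there is a set $I$ of $m^L$ indices for which the matrix $(\phi_i(v^\alpha))_{\alpha,\,i\in I}$ is invertible.

There are countably many choices of $L$, the map $j\mapsto i(j)$, and $I$. Fix one. Let $\Theta$ be the open set of vectors $\theta$ for which this matrix and all $J^\alpha$ are invertible. Given $(\gamma_i)_{i\notin I}$, equation (8) expresses $\gamma_I\in\mathbb R^{m^L}$ as a smooth function of $\theta\in\Theta$. Its image is null by the dimension count.

The set of $\gamma$ for which (8) has a solution in $\Theta$ is σ-compact, hence measurable. By Fubini's theorem it has probability zero. A countable union completes the proof. $\square$

### A.8 Proof of Proposition 6.1

**Proof.** In any model of this law on this graph, put $\alpha_{ji}=\mathbb E[v_j\mid s_{\{i,j\}}]$. The views $v_i$ and $v_j$ are independent given $s_{\{i,j\}}$, so $\mathbb E[\alpha_{ij}\alpha_{ji}]=1$.

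For fixed $j$, the $\alpha_{ji}$ are projections of $v_j$ onto mutually orthogonal spaces of centred variables. Writing $R_j=v_j-\sum_{i\ne j}\alpha_{ji}$, we get

$$3=\sum_{i\ne j}\|\alpha_{ji}\|_2^2+\|R_j\|_2^2.$$

Sum over $j$ and subtract twice the six covariances. This gives

$$\sum_{i<j}\|\alpha_{ij}-\alpha_{ji}\|_2^2+\sum_j\|R_j\|_2^2=12-12=0.$$

Thus the $\alpha_{ij}=\alpha_{ji}$ are six independent centred variables of variance one, and $v_j=\sum_{i\ne j}\alpha_{ij}$. By the theorem of Cramér (1936), independent summands of a Gaussian variable are Gaussian. Hence $\alpha$ is standard Gaussian in $\mathbb R^6$, and it is not a function of its linear image $v\in\mathbb R^4$. Since $\alpha$ is a function of the causes, the model is not globally invertible. $\square$
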